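# Tight Size–Gain Bounds for Tanh Recurrent Neural Networks that Reproduce a Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sperduti's procedure turns a feedforward network for sequences into a recurrent one by adding a linear memory. It then imitates the linear units by tanh units, at the price of large readout weights. We quantify this price. Consider one layer of $m$ tanh units with unrestricted input weights and biases, a recurrent matrix of spectral norm at most $\lambda$, and a linear readout of Euclidean norm at most $\beta$. For any fixed tolerance $0<\epsilon\le 1/2$, the least $m$ that delays a scalar input in $[-1,1]$ by $t-1\ge1$ steps is

$$\Theta\Big(t+\beta^{-2}\big(1+\lambda^{-1}+\cdots+\lambda^{-(t-1)}\big)^2\Big),$$

uniformly in $t$, $\lambda$ and $\beta$. For $\lambda=1$, the bound satisfied by Sperduti's memory, a readout of constant norm thus costs $\Theta(t^2)$ tanh units where $t$ linear units suffice. The second term of the lower bound needs only constant correlation on random $\pm1$ inputs, and it extends to feedforward readouts of path norm $\beta$. The upper bound reaches tolerance $\epsilon$ with $O(\log^2(1/\epsilon))$ extra units and no increase in $\beta$. For an arbitrary linear feedforward network of timespan $t$, reproduced exactly on $\pm1$ inputs with $\lambda\ge1$, we determine the least $m\beta^2$ within a factor $O(\log^2t)$.

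## 1 Introduction

A feedforward network that sees the last $t$ items of a sequence needs no memory, whereas a recurrent neural network (RNN) computing the same function has to build one. The procedure of [Sperduti, 2015] does this in two steps. The first constructs a linear memory whose recurrent matrix has spectral norm at most 1, a design developed further in [Bacciu *et al.*, 2018]. The second replaces each linear unit by a tanh unit, scaling the signals down and the readout weights up. The procedure comes with bounds on the number of units, but the scaling factor is left unspecified. That factor matters, because the norm of a linear readout is what weight decay penalises and what multiplies measurement errors on the state. We ask how far size and readout norm can be reduced together, by any choice of weights.

Earlier results give partial answers. Rank arguments show that long delays need a linear number of units [Jaeger, 2002; François *et al.*, 2025], and ReLU units attain this exactly [Hutter *et al.*, 2021]. Upper bounds on the error of a tanh unit imitating a linear one appear, for example, in [Hirschi, 2026]. A strictly contractive RNN forgets exponentially fast [Bengio *et al.*, 1994; Miller and Hardt, 2019], but that estimate is vacuous at spectral norm 1. There, tanh networks forget according to a power law [Mayer, 2017], which yields only $m\beta^2=\Omega(t)$ for our problem.

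The closest work is [Ganguli *et al.*, 2008]. It models saturation as a limit on the range of a noisy *linear* network, finds a memory lifetime of order $\sqrt m$, and attains it with a chain of widening layers. This anticipates our exponent at $\lambda=1$, and our constructions use chains of the same kind. An analysis of the linear regime cannot settle the question, however: in a related noisy model, nonlinear error correction gives an almost linear lifetime [Toyoizumi, 2012]. To our knowledge, no quadratic lower bound was known for the actual tanh dynamics.

The difficulty is that an RNN could keep old items in a compressed nonlinear code and unpack each one just before it is needed. We rule this out with an inequality for a single unit: the linearly readable signal that a tanh unit creates is at most nine times the variance that it destroys. Summing over units and time steps bounds everything that the network can later read out.

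For delays, this gives matching bounds at every spectral norm (Theorems 3.1 and 3.2). For general linear functions on $\pm1$ inputs and $\lambda\ge1$, it gives bounds on $m\beta^2$ that match up to logarithmic factors (Theorem 3.3). In particular, for a scalar delay with $O(t)$ units and $\lambda=1$, the scaling factor of the original procedure has the best possible dependence on $t$. Its dependence on the tolerance can be removed with few extra units.

## 2 Background

We describe the networks, recall the original procedure, and list the standard facts that we use.

### 2.1 Recurrent Networks and Readouts

Let $\sigma=\tanh$, applied componentwise. An RNN with $m$ units reads items $\mathbf x_n\in\mathbb R^a$ and computes

$$\mathbf y_n=\sigma(\mathbf A\mathbf x_n+\mathbf B\mathbf y_{n-1}+\mathbf b),\qquad \mathbf o_n=\big(f_1(\mathbf y_n),\dots,f_H(\mathbf y_n)\big),\tag{1}$$

with $\mathbf y_0=\mathbf 0$. Vector norms are Euclidean, and $\|\mathbf B\|$ is the spectral norm. We never restrict $\mathbf A$ or $\mathbf b$.

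**Definition 2.1 (gain).** *A function $f:\mathbb R^m\to\mathbb R$ has gain at most $b$ if it is obtained from linear forms $\mathbf c^{\mathsf T}\mathbf y$ with $\|\mathbf c\|\le b$ by finitely many convex combinations and compositions with 1-Lipschitz maps $\varphi:\mathbb R\to\mathbb R$. A readout has gain at most $\beta$ if each $f_h$ has gain at most $\beta_h$, where $\sum_h\beta_h^2\le\beta^2$.*

An affine readout $\mathbf C\mathbf y+\mathbf d$ has gain at most the Frobenius norm of $\mathbf C$. If $f$ has gain at most $b$, then $\alpha f$ has gain at most $|\alpha|b$: replace each $\mathbf c$ by $\alpha\mathbf c$ and each $\varphi$ by $\alpha\varphi(\cdot/\alpha)$. Gains also add under sums, since a sum is a convex combination of rescaled terms. Hence

$$\sigma\Big(v_0+\sum_j v_j\,\sigma(\mathbf c_j^{\mathsf T}\mathbf y+d_j)\Big)$$

has gain at most its path norm $\sum_j|v_j|\,\|\mathbf c_j\|$, and similarly at any depth. Our lower bounds allow all these readouts. Our constructions use linear ones.

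### 2.2 Linear Memories and Their Sigmoidal Versions

A linear feedforward network of timespan at most $t$ computes

$$\mathcal F_{\mathbf W}(\mathbf x_1,\dots,\mathbf x_n)=\sum_{j=1}^t\mathbf W_j\,\mathbf x_{n-j+1},\qquad \mathbf W_j\in\mathbb R^{H\times a},$$

where $\mathbf x_n=\mathbf 0$ for $n\le0$. Its $H$ outputs can also be viewed as the net inputs of the hidden units of a nonlinear network. The *delay* $\mathcal D_{a,t}$ is the case with output $\mathbf x_{n-t+1}$. An RNN *reproduces* a function within $\epsilon$ if every output component is within $\epsilon$ of its target at every time step.

The memory of [Sperduti, 2015] has recurrent matrix $\mathbf B=\mathbf U^{\mathsf T}\mathbf R\mathbf U$, where $\mathbf R$ is a shift and $\mathbf U$ has orthonormal columns. Thus $\|\mathbf B\|\le1$. Replacing each linear unit by $z\mapsto\beta\sigma(z/\beta)$ gives a layer of the form (1) with the same $\mathbf B$ and with readout weights multiplied by $\beta$.

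### 2.3 Standard Facts

**Hyperbolic tangent.** For real $u\neq0$,

$$\frac23\le\frac1{\sigma(u)^2}-\frac1{u^2}\le1.\tag{2}$$

This follows from $\sigma(u)^{-2}=1+\sinh^{-2}u$ and $(1-u^2/3)\sinh^2u\le u^2\le\sinh^2u$, which is checked on Taylor coefficients.

**Random signs.** All probability spaces are finite, and $\|u\|_4=(\mathbb E u^4)^{1/4}$. Let $\xi_1,\dots,\xi_K$ be four-wise independent uniform signs. For a random variable $u$, put $\hat u_q=\mathbb E[\xi_qu]$. Bessel's inequality gives $\|\hat u\|^2\le\operatorname{Var}u$. If $g=\sum_q\theta_q\xi_q$ with $\|\theta\|=1$, then $\mathbb Eg^2=1$ and $\mathbb Eg^4\le3$. Hölder's inequality then gives $\mathbb E|g|\ge1/\sqrt3$.

**Contraction principle** [Ledoux and Talagrand, 1991; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9]. For independent uniform signs, a finite set $Z\subset\mathbb R^K$ and 1-Lipschitz maps $\varphi_q$,

$$\mathbb E\max_{\mathbf z\in Z}\sum_q\xi_q\varphi_q(z_q)\le\mathbb E\max_{\mathbf z\in Z}\sum_q\xi_qz_q .$$

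**Bernstein's theorem** [Trefethen, 2013, Theorem 8.2]. Let $r>1$. Suppose a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm2$ and semi-axes $r\pm r^{-1}$. Then on $[-2,2]$ it is within $2Mr^{-d}/(r-1)$ of a polynomial of degree at most $d$.

## 3 Theoretical Results

Throughout, $t\ge2$, $\lambda>0$, $\beta>0$, and

$$S=\sum_{j=0}^{t-1}\lambda^{-j},\qquad Q_n=\sum_{j=0}^{n-1}\lambda^{-2j}.$$

We first bound what any tanh layer can retain. We then treat delays, and finally general linear functions.

### 3.1 What a Sigmoidal Layer Can Retain

A nonlinear unit may be more strongly correlated with a sign $\xi_q$ than its own net input is. The next lemma shows that all such increases are paid for in variance.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_K$ be four-wise independent uniform signs, and let $z$ be any random variable on the same space. Put $y=\sigma(z)$ and $\Delta=\operatorname{Var}z-\operatorname{Var}y$. Then*

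$$(\operatorname{Var}y)^2\le3\Delta\qquad\text{and}\qquad\sum_q\max\{\hat y_q^2-\hat z_q^2,\,0\}\le9\Delta .$$

*Proof.* Let $e=z-y$ and $\mu=\mathbb Ey$. The difference $e-y^3/3=\operatorname{artanh}y-y-y^3/3$ is a nondecreasing function of $y$, so its covariance with $y$ is nonnegative. Therefore

$$\Delta=2\operatorname{Cov}(y,e)+\operatorname{Var}e\ \ge\ \tfrac23\big(\mathbb Ey^4-\mu\,\mathbb Ey^3\big)\ \ge\ \tfrac23\|y\|_4^3\big(\|y\|_4-|\mu|\big).$$

Also $\operatorname{Var}y\le\|y\|_4^2-\mu^2\le2\|y\|_4(\|y\|_4-|\mu|)$. Together these give

$$\|y\|_4^2\operatorname{Var}y\le3\Delta.\tag{3}$$

The first claim follows because $\operatorname{Var}y\le\|y\|_4^2$.

For the second claim, let $g=\sum_q\theta_q\xi_q$ with $\|\theta\|=1$. Let $(z',y',e')$ be a copy of $(z,y,e)$ independent of $z$ and of the signs. Since $\sigma'=1-\sigma^2$, the mean value theorem gives

$$y-y'=\kappa(z-z'),\qquad 0<\kappa\le1,\qquad 1-\kappa\le y^2+y'^2 .$$

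As $\mathbb E[e'g]=0$, we have $\mathbb E[eg]=\mathbb E[(1-\kappa)(z-z')g]$. By Cauchy–Schwarz,

$$(\mathbb E[eg])^2\le\mathbb E\big[(1-\kappa)(z-z')^2\big]\cdot\mathbb E\big[(1-\kappa)g^2\big].$$

The first factor is at most $\mathbb E[(1-\kappa^2)(z-z')^2]=2\Delta$. The second is at most $\mathbb E[y^2g^2]+\mathbb Ey^2\le(\sqrt3+1)\|y\|_4^2$. Maximising over $\theta$ gives

$$\|\hat e\|^2\le6\Delta\|y\|_4^2.\tag{4}$$

Finally, $\hat y_q^2-\hat z_q^2=-2\hat y_q\hat e_q-\hat e_q^2\le2|\hat y_q||\hat e_q|$. By Bessel's inequality, (3) and (4), the sum in the statement is at most $2\|\hat y\|\|\hat e\|\le2\sqrt{18}\,\Delta\le9\Delta$. □

We now let a layer evolve from an uncertain state while its further inputs are fixed:

$$\mathbf s_k=\sigma(\mathbf B\mathbf s_{k-1}+\mathbf u_k),\qquad \mathbf s_0\in[-1,1]^m,\qquad\|\mathbf B\|\le\lambda,\tag{5}$$

with deterministic vectors $\mathbf u_k$. Bessel's inequality controls the correlations of a single state with all the signs. The next lemma lets each sign be read at its own time.

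**Lemma 3.2.** *Let $\xi_1,\dots,\xi_K$ be four-wise independent uniform signs, and let $\mathbf s_0$ in (5) be any random vector on the same space. For all integers $J\ge0$ and $k_1,\dots,k_K\ge J$,*

$$\sum_q\lambda^{-2(k_q-J)}\,\big\|\mathbb E[\xi_q\mathbf s_{k_q}]\big\|^2\le\frac{40\,m}{Q_{J+1}}.$$

*Proof.* Let $V_k$ be the sum of the variances of the components of $\mathbf s_k$. The net inputs at step $k$ have total variance at most $\lambda^2V_{k-1}$. Hence the quantities $\Delta$ of Lemma 3.1, summed over the units at step $k$, amount to at most $\lambda^2V_{k-1}-V_k$.

Put $E_{q,k}=\|\mathbb E[\xi_q\mathbf s_k]\|^2$. The correlation of $\xi_q$ with the net input vector at step $k$ is $\mathbf B\,\mathbb E[\xi_q\mathbf s_{k-1}]$. The second claim of Lemma 3.1 therefore provides numbers $d_{q,k}\ge0$ with

$$E_{q,k}\le\lambda^2E_{q,k-1}+d_{q,k},\qquad\sum_qd_{q,k}\le9(\lambda^2V_{k-1}-V_k).$$

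Let $k^*=\max_qk_q$. Iterating the first inequality gives

$$\lambda^{-2(k_q-J)}E_{q,k_q}\le E_{q,J}+\sum_{k=J+1}^{k^*}\lambda^{-2(k-J)}d_{q,k}.$$

Now sum over $q$. The first terms contribute at most $V_J$, by Bessel's inequality. The remaining terms are bounded by a telescoping sum and contribute at most $9V_J$.

It remains to prove $V_J\le4m/Q_{J+1}$. Put $v_k=V_k/m\le1$. The first claim of Lemma 3.1 and convexity of the square give

$$\lambda^2v_{k-1}\ge v_k+v_k^2/3.$$

We may assume $v_J>0$, so all earlier $v_k$ are positive. For $1\le k\le J$,

$$\frac1{v_k}\ \ge\ \frac{1}{\lambda^2v_{k-1}}+\frac1{3+v_k}\ \ge\ \frac{1}{\lambda^2v_{k-1}}+\frac14.$$

Since $1/v_0\ge1$, induction gives $1/v_J\ge Q_{J+1}/4$. □

The initial state in Lemma 3.2 may depend on the signs in any way. This allows us to pass to nonlinear readouts by the peeling argument used for Rademacher complexities [Bartlett and Mendelson, 2002].

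**Lemma 3.3.** *Let $Y\subset[-1,1]^m$ be finite, let $\xi_1,\dots,\xi_K$ be independent uniform signs, and let $k_q\ge J\ge0$. If $F_q$ has gain at most $b_q$, then the trajectories of (5) satisfy*

$$\mathbb E\max_{\mathbf s_0\in Y}\sum_q\xi_qF_q(\mathbf s_{k_q})\le\Big(\frac{40\,m}{Q_{J+1}}\sum_qb_q^2\,\lambda^{2(k_q-J)}\Big)^{1/2}.$$

*Proof.* First suppose that $F_q(\mathbf s)=\mathbf c_q^{\mathsf T}\mathbf s$ with $\|\mathbf c_q\|\le b_q$. Choose a maximiser $\mathbf s_0$ for each sign pattern. The left side equals $\sum_q\mathbf c_q^{\mathsf T}\mathbb E[\xi_q\mathbf s_{k_q}]$, so Cauchy–Schwarz and Lemma 3.2 give the bound.

In general, use induction on the total number of operations defining the $F_q$. The left side is convex in each $F_q$. A convex combination can therefore be replaced by one of its constituents without decreasing it. By the contraction principle, an outer 1-Lipschitz map can also be removed without decreasing it. □

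### 3.2 Delays

Consider the second half of a block of $t$ items. An RNN implementing the delay holds all of them for about $t/2$ further steps and then releases them one at a time. This is the situation covered by Lemma 3.3.

**Theorem 3.1.** *Let an RNN have $m$ units, $\|\mathbf B\|\le\lambda$, and a readout with $a$ outputs and gain at most $\beta$. Suppose that, for independent uniform items in $\{\pm1\}^a$ and some $\rho>0$,*

$$\mathbb E\big[\mathbf o_n^{\mathsf T}\mathbf x_{n-t+1}\big]\ge\rho a\qquad(t\le n\le2t-1).$$

*Then $m\beta^2\ge\rho^2a^2S^2/160$.*

*Proof.* Let $J=\lfloor t/2\rfloor$ and condition on the items after time $t$. Then $\mathbf s_k=\mathbf y_{t+k}$ satisfies (5), and $\mathbf s_0$ lies in the finite set $Y$ of states reachable at time $t$.

Apply Lemma 3.3 with indices $q=(k,h)$, where $J\le k\le t-1$ and $1\le h\le a$. Take $k_q=k$, let $\xi_q$ be component $h$ of $\mathbf x_{k+1}$, and put $F_q=\lambda^{-2(k-J)}f_h$. The actual state $\mathbf y_t$ is one candidate in the maximum. Averaging over the later items therefore gives

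$$\rho a\,Q_{t-J}\le\Big(\frac{40\,m\,\beta^2\,Q_{t-J}}{Q_{J+1}}\Big)^{1/2}.$$

Thus $40m\beta^2\ge\rho^2a^2Q_{J+1}Q_{t-J}$, and it suffices to show that $S^2\le4Q_{J+1}Q_{t-J}$.

If $t=2J$, then $S=(1+\lambda^{-1})Q_J$ and $Q_{J+1}\ge\max\{1,\lambda^{-2}\}Q_J$, which gives the inequality. If $t=2J+1$, the even powers in $S$ sum to $Q_{J+1}=Q_{t-J}$. Each odd power is at most the mean of its two neighbours, so $S\le2Q_{J+1}$. □

For the matching construction, we pass each item along a chain of stages of different widths. The chain distorts the item by a fixed scalar map. Instead of making this distortion small, we apply its inverse at the input, as is done in amplifier predistortion. The first stage must then approximate an analytic function with bounded outer weights.

**Lemma 3.4.** *Let $G$ be holomorphic near the disc $|\zeta|\le4$, odd, real on the real axis, and bounded by 6 on the disc. For $0<\epsilon\le1/2$ there are $L=O(\log^2(1/\epsilon))$, $\tau=O(\log(1/\epsilon))$, points $u_l\in[-2,2]$ and reals $\gamma_l$ with $\sum_l|\gamma_l|\le12$ such that*

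$$\Big|G(x)-\sum_{l=1}^L\gamma_l\,\sigma\big(\tau(x-u_l)\big)\Big|\le\epsilon\qquad(-1\le x\le1).$$

*The implied constants are absolute.*

*Proof.* Put $\tau=\pi+\ln(1/\epsilon)$ and $\eta=\pi/(2\tau)\le1/2$. Define

$$\phi(u)=\frac{G(u+\mathrm i\eta)-G(u-\mathrm i\eta)}{4\mathrm i\eta}.$$

This is real for real $u$. Cauchy's estimate gives $|G'|\le6$ on $|\zeta|\le3$, so $|\phi(u)|\le3$ for complex $|u|\le5/2$.

Integrate $\frac{\tau}{2\pi\mathrm i}G(\zeta)\coth(\tau(\zeta-x))$ counterclockwise around the rectangle with corners $\pm2\pm\mathrm i\eta$. The only possible pole inside is $\zeta=x$, so the integral equals $G(x)$. Since $\coth(w\pm\mathrm i\pi/2)=\sigma(w)$, the horizontal sides contribute

$$\int_{-2}^2\phi(u)\,\sigma\big(\tau(x-u)\big)\,du.\tag{6}$$

On the right and left sides, the hyperbolic cotangent is within $3e^{-2\tau}$ of $+1$ and $-1$ respectively. The contributions of these two constants cancel because $G$ is odd. The remainder is at most $18e^{-2\tau}\le\epsilon/2$.

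We have $|\sigma(w)|\le1$ for $|\operatorname{Im}w|\le\pi/4$. Hence the integrand of (6) is holomorphic and bounded by 3 where $|u|\le5/2$ and $|\operatorname{Im}u|\le\eta/2$. This region contains the Bernstein ellipse with $r=1+\eta/4$.

Apply the $L$-point Gauss–Legendre rule on $[-2,2]$. Its weights are positive and sum to 4, and it is exact in degree $2L-1$. By Bernstein's theorem its error is at most $48r^{-(2L-1)}/(r-1)$. This is at most $\epsilon/2$ for some $L=O(\tau\log(\tau/\epsilon))$. Let $u_l$ be the nodes, and let $\gamma_l$ be $\phi(u_l)$ times the corresponding weight. □

**Theorem 3.2.** *Let $0<\epsilon\le1/2$. Let $m^*$ be the least number of units of an RNN with $\|\mathbf B\|\le\lambda$ and gain at most $\beta$ that reproduces $\mathcal D_{a,t}$ within $\epsilon$ on all sequences with items in $[-1,1]^a$. Then*

$$\max\Big\{at,\ \frac{a^2S^2}{640\,\beta^2}\Big\}\ \le\ m^*\ \le\ at+\frac{176\,a^2S^2}{\beta^2}+Ca\log^2\frac1\epsilon,$$

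*where $C$ is an absolute constant. The upper bound holds with a linear readout.*

*Proof. Lower bound.* The second term is Theorem 3.1 with $\rho=1/2$. The first is the usual antipodal argument [DeVore *et al.*, 1989]. If $m<at$, the Borsuk–Ulam theorem gives two opposite points of the boundary of $[-1,1]^{at}$ that produce the same state $\mathbf y_t$. Under a common continuation, they produce the same outputs at times $t,\dots,2t-1$. One of the corresponding target components differs by 2, a contradiction.

*The chain.* We handle each input component separately, with gain $b=\beta/\sqrt a$. Put $\omega_p=\lambda^{-(t-p)}/b$ for $1\le p\le t$, and $\Omega=\sum_p\omega_p=S/b$. For $2\le p\le t$, stage $p$ has $n_p=\lceil32\,\omega_p\Omega\rceil$ identical units without biases. Put $g_p=\omega_p/\sqrt{n_p}$, so that

$$\sum_{p=2}^tg_p^2\le\frac1{32}.\tag{7}$$

For $p\ge3$, connect every unit of stage $p-1$ to every unit of stage $p$ with weight $g_p/(n_{p-1}g_{p-1})$. This block has norm $\omega_p/\omega_{p-1}=\lambda$. Read every unit of stage $t$ with weight $1/(n_tg_t)$. The readout has norm $1/\omega_t=b$.

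If the units of stage 2 receive net input $g_2s$, then the output $t-2$ steps later is

$$\Psi(s)=\psi_t\circ\cdots\circ\psi_2(s),\qquad\psi_p(s)=\sigma(g_ps)/g_p .$$

The map $\Psi$ is 1-Lipschitz.

*The inverse distortion.* Let $\chi_p(\zeta)=\operatorname{artanh}(g_p\zeta)/g_p$. We have $|\operatorname{artanh}w|\le\operatorname{artanh}|w|$ for $|w|<1$. By (2), whenever $g_pR<1$, the map $\chi_p$ sends the disc of radius $R$ into the disc of radius $R'$, where $R'^{-2}=R^{-2}-g_p^2$.

Start from $R=4$. By (7), the inverse squared radius stays at least $1/32$ throughout the composition $G=\chi_2\circ\cdots\circ\chi_t$. So $G$ is well defined and bounded by $\sqrt{32}<6$ on the disc of radius 4. It satisfies the hypotheses of Lemma 3.4, and $\Psi(G(x))=x$ on $[-1,1]$.

*The first stage.* Take the approximation $N(x)=\sum_l\gamma_l\sigma(\tau(x-u_l))$ of $G$, omitting zero terms. Stage 1 contains $k_l=\lceil12\,\omega_1^2|\gamma_l|\rceil$ copies of the unit $\sigma(\tau(x_n-u_l))$. Connect each copy to every unit of stage 2 with weight $g_2\gamma_l/k_l$. This block has norm

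$$\omega_2\Big(\sum_l\gamma_l^2/k_l\Big)^{1/2}\le\omega_2/\omega_1=\lambda.$$

The blocks of $\mathbf B$ occupy disjoint rows and disjoint columns, so $\|\mathbf B\|\le\lambda$.

The output is zero for $n<t$. For $n\ge t$ it is $\Psi(N(x_{n-t+1}))$, which is within $\epsilon$ of $x_{n-t+1}$. Stage 1 has at most $L+144\,\Omega^2$ units, and the other stages have at most $t-1+32\,\Omega^2$ in total. Multiplying by $a$ and substituting $\Omega^2=aS^2/\beta^2$ completes the proof. □

### 3.3 General Linear Functions

For an arbitrary $\mathcal F_{\mathbf W}$, the cost of keeping an item should depend on the weights that it has yet to meet. Let $\mathbf w_{j,i}$ be column $i$ of $\mathbf W_j$, with $\mathbf w_{j,i}=\mathbf 0$ for $j>t$.

**Definition 3.1 (memory load).** *The memory load of $\mathbf W$ is*

$$M=\sum_{p=1}^t\sum_{i=1}^aT_{p,i},\qquad T_{p,i}=\Big(\sum_{k\ge0}\lambda^{-2k}\|\mathbf w_{p+k,i}\|^2\Big)^{1/2}.$$

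*For $0\le J<t$, the partial load $M_J$ is defined in the same way, with $k$ restricted to $J\le k\le2J$.*

For the delay, $M=aS$. For $\lambda=1$, $M$ is the sum of the column norms of the block Hankel matrix of $\mathbf W$. The rank of that matrix is the classical measure of the size of a linear memory.

**Theorem 3.3.** *Let $\mathbf W\ne\mathbf 0$, and consider all sequences with items in $\{\pm1\}^a$.*

*(i) For all $\lambda,\beta>0$, some RNN with $\|\mathbf B\|\le\lambda$, a linear readout of gain at most $\beta$, and at most $at+M^2/\beta^2$ units reproduces $\mathcal F_{\mathbf W}$ exactly.*

*(ii) Let $\lambda\ge1$. If an RNN with $m$ units, $\|\mathbf B\|\le\lambda$ and gain at most $\beta$ reproduces $\mathcal F_{\mathbf W}$ within $\epsilon\ge0$, then*

$$11\,\beta\sqrt m+2\epsilon tH\ \ge\ \max_JM_J\ \ge\ \frac{M}{1+\log_2t}.$$

*Proof.* (i) For each input component $i$, build a chain without biases whose stage $p$ has $n_{p,i}=\lfloor MT_{p,i}/\beta^2\rfloor+1$ identical units. The total is at most $at+M^2/\beta^2$.

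Fix $i$ and write $n_p=n_{p,i}$. Stage 1 reads the input with weight $\tau>0$. Consecutive stages are fully connected with weight $\lambda/\sqrt{n_{p-1}n_p}$, so $\|\mathbf B\|\le\lambda$. Since $\sigma$ is odd and the inputs are signs, each unit of stage $p$ holds $\alpha_px_{n-p+1,i}$ at time $n$, for a constant $\alpha_p>0$.

Put $E_p=n_p\alpha_p^2$. Then $\alpha_1=\sigma(\tau)$ and $\alpha_p=\sigma(\lambda\sqrt{E_{p-1}/n_p})$. By (2),

$$\frac1{E_p}\le\frac1{\lambda^2E_{p-1}}+\frac1{n_p},\qquad\text{and hence}\qquad\frac1{E_j}\le\frac1{\sigma(\tau)^2}\sum_{p\le j}\frac{\lambda^{-2(j-p)}}{n_p}.$$

Give each unit of stage $j$ the readout column $\mathbf w_{j,i}/(n_j\alpha_j)$. The output is then exact, and this stage contributes $\|\mathbf w_{j,i}\|^2/E_j$ to the squared Frobenius norm of the readout. The total is at most $\sigma(\tau)^{-2}\sum_{p,i}T_{p,i}^2/n_{p,i}$. The last sum is strictly less than $\beta^2$, so a sufficiently large $\tau$ works.

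(ii) Fix $J$. Feed $t$ arbitrary items followed by a fixed continuation, and put $\mathbf s_k=\mathbf y_{t+k}$. Apply Lemma 3.3 with indices $(k,h)$, where $J\le k\le\min\{2J,t-1\}$ and $1\le h\le H$, and with functions $\lambda^{-k}f_h$. Since $\lambda\ge1$, we have $Q_{J+1}\ge(J+1)\lambda^{-2J}$. Hence

$$\mathbb E\max_{\mathbf x_1,\dots,\mathbf x_t}\sum_{k,h}\lambda^{-k}\xi_{k,h}\,o_{t+k,h}\le\beta\sqrt{40m}.$$

Replacing the outputs by their targets changes the left side by at most $\epsilon tH$. The target at time $t+k$ is $\sum_{p,i}\mathbf w_{p+k,i}\,x_{t+1-p,i}$ plus a constant vector, and the constant contributes zero in expectation. Each input sign can be optimised separately. The expected maximum for the targets is therefore

$$\sum_{p,i}\mathbb E\Big|\sum_{k,h}\lambda^{-k}\xi_{k,h}(\mathbf w_{p+k,i})_h\Big|\ \ge\ \frac{M_J}{\sqrt3}.$$

Since $\sqrt{120}<11$, the first inequality follows.

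The intervals $[J,2J]$ with $J=0,1,3,7,\dots$ partition the nonnegative integers, and at most $1+\log_2t$ of them meet $[0,t-1]$. By the triangle inequality, $M$ is at most the sum of the corresponding partial loads. □

Taking $\beta=M/\sqrt{at}$ in (i), we see that for $\lambda\ge1$ the infimum of $m\beta^2$ over exact reproductions lies between $M^2/(121(1+\log_2t)^2)$ and $2M^2$.

The logarithm disappears whenever one partial load is comparable to $M$. For example, let $\lambda=1$ and let all entries of $\mathbf W$ be $\pm1$. Then $M\le a\sqrt H\,t^{3/2}$ and $M_{\lfloor t/4\rfloor}\ge a\sqrt H\,t^{3/2}/4$. The infimum is therefore $\Theta(a^2Ht^3)$, whatever the signs.

## 4 Assessment of the Original Procedure

We now compare these bounds with the construction of [Sperduti, 2015]. For a scalar delay and the training set of all $\pm1$ sequences of a given length at least $t$, its memory is a shift register with $t$ units. After the sigmoidal substitution, (2) shows that an input equal to 1 is returned as a value between $(1+t/\beta^2)^{-1/2}$ and $(1+2t/(3\beta^2))^{-1/2}$. Tolerance $\epsilon\le1/2$ thus requires $\beta$ of order $\sqrt{t/\epsilon}$.

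Theorem 3.2 shows that the factor $\sqrt t$ is unavoidable with $O(t)$ units and $\|\mathbf B\|\le1$. The factor $\epsilon^{-1/2}$ is avoidable: $\beta=\sqrt t$ suffices with $O(t+\log^2(1/\epsilon))$ units. For $\beta=1$ and fixed tolerance, the theorem gives the following sizes.

| Bound $\lambda$ on the recurrent matrix | Least number of units |
|---|---|
| $1-\delta$, with $1/t\le\delta\le1/2$ | $\Theta(\delta^{-2}\lambda^{-2t})$ |
| $1$ | $\Theta(t^2)$ |
| $1+\delta$, with $1/t\le\delta\le1$ | $\Theta(t+\delta^{-2})$ |

So linear size and bounded gain are compatible, as $t$ grows, exactly when $\lambda\ge1+\Omega(t^{-1/2})$.

The obstruction already appears for a nonlinear feedforward network with one hidden unit and unit weights, namely $\sigma(\sigma(x_{n-t+1}))$. This network has the 1-time-step property of [Sperduti, 2015]. Reproducing it within $1/8$ on $\pm1$ sequences forces correlation at least $1/2$. By Theorem 3.1, every RNN that does so, with output $\sigma(\mathbf c^{\mathsf T}\mathbf y_n+c_0)$ and $\|\mathbf B\|\le1$, has $m\|\mathbf c\|^2\ge t^2/640$.

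A separate functional component does not remove the obstruction, because Theorem 3.1 covers feedforward readouts. Its proof fixes all items after time $t$ and uses only later outputs, so the readout may also depend arbitrarily on the current item. If the functional units read the previous memory state, the same proof applies with $t-1$ in place of $t$.

Nor does the obstruction require an exponentially large training set. For affine readouts, the proof of Theorem 3.1 needs only Lemma 3.2 and Cauchy–Schwarz, and hence only four-wise independence of the first $at$ input signs. Such a distribution can be supported on $O(a^2t^2)$ points [Alon *et al.*, 1986]. Appending one fixed continuation gives a training set of that many sequences, on which fitting the delay within $1/2$ already forces $m\beta^2\ge a^2S^2/640$.

Finally, suppose that the state is observed with independent noise of variance $\nu^2$ on each unit. An affine estimate with output variance at most 1 then has gain at most $1/\nu$. If it sustains correlation $\rho$ with a delayed random sign and $\|\mathbf B\|\le1$, Theorem 3.1 gives $t\le13\sqrt m/(\rho\nu)$. This is a square-root law for memory lifetime that holds for the full nonlinear dynamics.

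## 5 Conclusions

Replacing a linear memory by tanh units preserves its size only if the gain is allowed to grow or the recurrent matrix is allowed to expand. For delays at fixed tolerance, we have determined the trade-off among these three resources up to constant factors. Chains of identical units attain it, so no nonlinear coding of the past can improve its order.

Some questions remain open. The bounds on $m\beta^2$ for general linear functions differ by a factor $O(\log^2t)$, and their construction is proved only for $\pm1$ items. We do not know the optimal additive dependence on $\epsilon$ for linear readouts. Our gain is a Euclidean or path norm, and it would be interesting to know whether the quadratic bound also holds for arbitrary Lipschitz functions of the state.

## References

[Alon *et al.*, 1986] Noga Alon, László Babai, and Alon Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

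[Bacciu *et al.*, 2018] Davide Bacciu, Antonio Carta, and Alessandro Sperduti. Linear memory networks. arXiv:1811.03356, 2018.

[Bartlett and Mendelson, 2002] Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[Bengio *et al.*, 1994] Yoshua Bengio, Patrice Simard, and Paolo Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5(2):157–166, 1994.

[DeVore *et al.*, 1989] Ronald A. DeVore, Ralph Howard, and Charles Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

[François *et al.*, 2025] Alexandre François, Antonio Orvieto, and Francis Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

[Ganguli *et al.*, 2008] Surya Ganguli, Dongsung Huh, and Haim Sompolinsky. Memory traces in dynamical systems. *Proceedings of the National Academy of Sciences*, 105(48):18970–18975, 2008.

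[Hirschi, 2026] Jonathon Hirschi. Time-warping recurrent neural networks for transfer learning. arXiv:2604.02474, 2026.

[Hutter *et al.*, 2021] Clemens Hutter, Recep Gül, and Helmut Bölcskei. Metric entropy limits on recurrent neural network learning of linear dynamical systems. arXiv:2105.02556, 2021.

[Jaeger, 2002] Herbert Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

[Ledoux and Talagrand, 1991] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mayer, 2017] Norbert Michael Mayer. Echo state condition at the critical point. *Entropy*, 19(1):3, 2017.

[Miller and Hardt, 2019] John Miller and Moritz Hardt. Stable recurrent models. In *ICLR*, 2019.

[Shalev-Shwartz and Ben-David, 2014] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[Sperduti, 2015] Alessandro Sperduti. Equivalence results between feedforward and recurrent neural networks for sequences. In *IJCAI*, 2015.

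[Toyoizumi, 2012] Taro Toyoizumi. Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Computation*, 24(10):2678–2699, 2012.

[Trefethen, 2013] Lloyd N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
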